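\documentclass[preprint,3p,authoryear]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\KL{\mathcal{KL}}
\def\Ki{\mathcal{K}_{\infty}}
\def\U{\mathcal{U}}
\def\T{\mathcal{T}}
\def\mer{\hfill$\circ$}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newdefinition{defin}[teo]{Definition}
\newdefinition{as}{Assumption}
\newdefinition{rem}{Remark}
\newproof{proof}{\textbf{Proof}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{A Short Proof that Strong ISS implies Strong iISS\\
for Impulsive Systems with Uniformly Regular Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haimovich and Mancilla-Aguilar proved, under uniform continuity assumptions on the dynamics, that input-to-state stability (ISS) implies integral ISS (iISS) for time-varying impulsive systems. Both properties are taken in the strong sense, where decay is measured in elapsed time plus number of jumps. We give a short, self-contained proof of their theorem, which consists of one comparison between trajectories, applied at every dyadic scale. The proof needs weaker assumptions than the original. Besides the Carath\'eodory conditions, it suffices that on bounded sets, uniformly in time, the flow map be bounded and Lipschitz in the state, and the jump map be bounded and uniformly continuous in the state.
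\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Input-to-state stability (ISS) and integral ISS (iISS) describe in two ways how far an input can drive the state of a system from equilibrium. The first, due to \citet{sontag89}, measures the input by its amplitude. The second, due to \citet{sontag98}, measures it by its energy. Both have counterparts for impulsive systems \citep{hlt08} and for hybrid systems \citep{caiteel09,nkg17}.

For time-invariant differential equations, ISS implies iISS because a converse Lyapunov theorem provides a dissipation inequality, which can then be integrated \citep{sontag98}. \citet{hm19a} found a Lyapunov-free argument, valid for time-varying and switched systems whose dynamics obey suitable uniform bounds. In \citet[Theorem~4.1]{hm19b} they extended the implication, under bounds of the same kind, to families of time-varying impulsive systems with possibly non-Lipschitz jump maps. There, ISS and iISS are meant in the strong sense: the transient term decays with the sum of the elapsed time and the number of jumps.

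The proof in \citet{hm19b} has two stages. One shows that strong ISS implies the uniformly bounded-energy bounded-state (UBEBS) property. The other shows that UBEBS and strong asymptotic stability under zero input together imply strong iISS. Each stage has its own comparison between trajectories, and both rely on a generalized Gronwall inequality. The second stage also involves removing the additive constant from the UBEBS estimate, a pigeonhole argument, and an $\epsilon$-$\delta$ characterization of strong iISS from \citet{hmc19}.

We know of no other proof in this generality. \citet{mrh22} carried the second stage over to abstract time-varying systems, with the same overall structure, and \citet{hm20} showed that it fails for impulsive systems when decay is measured in elapsed time alone. Converse ISS Lyapunov theorems have since been obtained for time-varying differential equations \citep{hlrm25} and for abstract time-invariant systems whose flow satisfies a Lipschitz condition \citep{bm26}. Neither setting includes time-varying systems with non-Lipschitz jumps.

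The contribution of this paper is a proof of \citet[Theorem~4.1]{hm19b} that needs neither stage. It uses one lemma: if the large values of the input carry little energy, then a state in the ball of radius $2^k$ reaches the ball of radius $2^{k-1}$ within a bounded time and number of jumps, and with bounded overshoot. We choose the iISS gain so that the energy tolerated at scale $k$ tends to infinity with $k$. A trajectory then descends through the scales until it reaches the one set by the energy of its input, and this is the iISS estimate. Only basic facts about Carath\'eodory equations are taken for granted. Our hypothesis, Assumption~\ref{as:reg}, keeps the original uniform continuity requirements in the state, but replaces uniform continuity in the input by uniform boundedness on bounded sets.

Several ideas are borrowed. Comparison with the response to an input cut off at a state-dependent level, the first-exit argument, the iteration of a modulus of continuity over the jumps, and a fast-growing gain that penalizes large input values all appear in the proof of Theorem~4.3 of \citet{hm19b}, which builds on \citet{hm19a}. Constructing a decay estimate from the times needed to cross geometrically spaced levels is familiar from small-gain proofs \citep{jtp94}. The simplification comes from two changes. First, we evaluate increments in the state at the truncated input rather than at the original one, so that the constants in the comparison do not depend on the input energy. Second, we use the comparison to halve the radius of every ball, whereas the original proof uses it to return to a sufficiently large ball. It therefore gives convergence as well as boundedness.

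Section~\ref{sec:stab} recalls the systems and stability properties involved. Section~\ref{sec:main} states the theorem and derives it from the lemma, which is proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} concludes.

\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $x(t^-)$ is the left limit of $x$ at $t$. The class $\Ki$ consists of the continuous, strictly increasing bijections of $\R_{\ge0}$. A function $\beta:\R_{\ge0}^2\to\R_{\ge0}$ is in $\KL$ if it is of class $\Ki$ in its first argument and decreases to zero in its second. The indicator of a condition $A$ is $\mathbf 1_A$, the $j$-fold composition of a map $F$ with itself is $F^j$, and $\wedge$ denotes the minimum.

\section{Stability of Impulsive Systems with Inputs}
\label{sec:stab}

\subsection{Impulsive systems and their families}

The setting is that of \citet{hm19b}. An impulsive system $\Sigma=(\gamma,f,g)$ is given by
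\begin{subequations}
\label{eq:sys}
\begin{align}
  \dot x(t)&=f(t,x(t),u(t)), && t\notin\gamma,\\
  x(t)&=x(t^-)+g(t,x(t^-),u(t)), && t\in\gamma.
\end{align}
\end{subequations}
The set $\gamma\subset(0,\infty)$ of impulse times has finitely many points in each bounded interval. The maps $f,g:\R_{\ge0}\times\R^n\times\R^m\to\R^n$ vanish at $(t,0,0)$ for every $t$. The flow map $f(t,\xi,\mu)$ satisfies the Carath\'eodory conditions: it is measurable in $t$, continuous in $(\xi,\mu)$, and dominated on each compact set by an integrable function of $t$. Inputs belong to the set $\U$ of Lebesgue measurable, locally essentially bounded functions $u:\R_{\ge0}\to\R^m$.

A solution $x:[t_0,T_x)\to\R^n$ is right-continuous, is locally absolutely continuous between impulse times, has finite left limits at those in $(t_0,T_x)$, and satisfies
\begin{equation}
  \label{eq:int}
  x(t)=x(s)+\int_s^t f(\tau,x(\tau),u(\tau))\,d\tau
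  +\sum_{\tau\in\gamma\cap(s,t]}g(\tau,x(\tau^-),u(\tau))
\end{equation}
whenever $t_0\le s\le t<T_x$. Let $\T_\Sigma(t_0,x_0,u)$ be the set of maximally defined solutions with $x(t_0)=x_0$ and input $u$. It is nonempty by Carath\'eodory's existence theorem \citep{hale80}. Moreover, a bounded $x\in\T_\Sigma(t_0,x_0,u)$ has $T_x=\infty$. Otherwise $\dot x$ would be integrable near $T_x$, the limit $x(T_x^-)$ would exist, and $x$ could be continued, after a jump if $T_x\in\gamma$.

A family of systems is written $\Sigma_\Lambda=\{\Sigma_\lambda=(\gamma_\lambda,f_\lambda,g_\lambda)\}_{\lambda\in\Lambda}$, where $\Lambda$ is any nonempty set.

\subsection{Stability definitions}

It is convenient to treat flows and jumps together. Let $\theta_\lambda$ be the sum of Lebesgue measure and the counting measure of $\gamma_\lambda$, so that
\begin{equation*}
  \theta_\lambda(s,t]=t-s+\#\big(\gamma_\lambda\cap(s,t]\big).
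\end{equation*}
For an interval $I$ and $\rho_1,\rho_2\in\Ki$, the amplitude and the energy of $u\in\U$ on $I$ are
\begin{align*}
  \|u_I\|_{\infty,\gamma}&:=\max\Big\{\operatorname*{ess\,sup}_{t\in I}|u(t)|,\ \sup_{t\in\gamma\cap I}|u(t)|\Big\},\\
  \|u_I\|_{\rho_1,\rho_2,\gamma}&:=\int_I\rho_1(|u(t)|)\,dt+\sum_{t\in\gamma\cap I}\rho_2(|u(t)|),
\end{align*}
where an empty supremum is zero. In particular, $\|u_I\|_{\chi,\chi,\gamma_\lambda}=\int_I\chi(|u|)\,d\theta_\lambda$, which is finite if $I$ is bounded.

\begin{defin}
\label{def:stab}
The family $\Sigma_\Lambda$ is
\begin{enumerate}[a)]
\item strongly ISS if, for some $\beta\in\KL$ and $\rho\in\Ki$,
\begin{equation}
  \label{eq:iss}
  |x(t)|\le\beta\big(|x_0|,\theta_\lambda(t_0,t]\big)+\rho\big(\|u_{(t_0,t]}\|_{\infty,\gamma_\lambda}\big);
\end{equation}
\item strongly iISS if, for some $\beta\in\KL$ and $\alpha,\rho_1,\rho_2\in\Ki$,
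\begin{equation}
  \label{eq:iiss}
  \alpha(|x(t)|)\le\beta\big(|x_0|,\theta_\lambda(t_0,t]\big)+\|u_{(t_0,t]}\|_{\rho_1,\rho_2,\gamma_\lambda}.
\end{equation}
\end{enumerate}
Each estimate is required for all $\lambda\in\Lambda$, $t_0\ge0$, $x_0\in\R^n$, $u\in\U$, $x\in\T_{\Sigma_\lambda}(t_0,x_0,u)$ and $t\in[t_0,T_x)$. Weak ISS and weak iISS are defined in the same way, with $t-t_0$ in place of $\theta_\lambda(t_0,t]$.
\end{defin}

\section{Strong ISS implies strong iISS under uniform regularity}
\label{sec:main}

\subsection{Assumptions and statement}

We call the dynamics uniformly regular if they satisfy the following assumption.

\begin{as}
\label{as:reg}
There are a continuous nondecreasing function $G:\R_{\ge0}\to[1,\infty)$ and, for each $M>0$, a constant $L_M\ge0$ and a function $\omega_M\in\Ki$, such that the following hold for all $\lambda\in\Lambda$ and $t\ge0$.
\begin{enumerate}[i)]
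\item For $h\in\{f,g\}$, $\xi\in\R^n$ and $\mu\in\R^m$,
\begin{equation}
  \label{eq:bnd}
  |h_\lambda(t,\xi,\mu)-h_\lambda(t,\xi,0)|\le G(|\xi|)\,G(|\mu|).
\end{equation}
\item Whenever $|\xi_1|,|\xi_2|,|\mu|\le M$,
\begin{equation}
  \label{eq:cont}
  \begin{aligned}
  |f_\lambda(t,\xi_1,\mu)-f_\lambda(t,\xi_2,\mu)|&\le L_M|\xi_1-\xi_2|,\\
  |g_\lambda(t,\xi_1,\mu)-g_\lambda(t,\xi_2,\mu)|&\le\omega_M(|\xi_1-\xi_2|).
  \end{aligned}
\end{equation}
\end{enumerate}
\end{as}

Item i) holds as soon as $f_\lambda$ and $g_\lambda$ are bounded on bounded sets of $(\xi,\mu)$, uniformly in $t$ and $\lambda$. Indeed, the left-hand side of \eqref{eq:bnd} is then at most $G(\max\{|\xi|,|\mu|\})$ for some continuous nondecreasing $G\ge1$.

\begin{rem}
\label{rem:orig}
Theorem~4.1 of \citet{hm19b} is stated under Assumption~3 of that paper. For $h\in\{f,g\}$ and all values of the variables, that assumption requires
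\begin{align*}
  |h_\lambda(t,\xi,\mu_1)-h_\lambda(t,\xi,\mu_2)|
  &\le\tilde\varphi_h(|\mu_1-\mu_2|)\big[N_h(|\xi|)+O_h(|\mu_1|\wedge|\mu_2|)\big],\\
  |h_\lambda(t,\xi_1,\mu)-h_\lambda(t,\xi_2,\mu)|
  &\le\eta_h(|\xi_1-\xi_2|)\big[P_h(|\xi_1|\wedge|\xi_2|)+\varphi_h(|\mu|)\big].
\end{align*}
Here $\tilde\varphi_h,\eta_h,\varphi_h\in\Ki$, the functions $N_h,O_h,P_h$ are nonnegative, continuous and nondecreasing, and for each $M$ there is $L^f(M)$ with $\eta_f(s)\le L^f(M)s$ on $[0,M]$. These conditions give Assumption~\ref{as:reg} with
\begin{gather*}
  G=1+\sum_{h\in\{f,g\}}\big[\tilde\varphi_h+N_h+O_h(0)\big],\\
  L_M=L^f(2M)\,[P_f(M)+\varphi_f(M)],\qquad
  \omega_M=[P_g(M)+\varphi_g(M)]\,\eta_g.
\end{gather*}
Hence Theorem~\ref{thm:main} below contains the original theorem. Assumption~\ref{as:reg} is strictly weaker, since it allows jump maps that are discontinuous in $\mu$.\mer
\end{rem}

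\begin{teo}
\label{thm:main}
If $\Sigma_\Lambda$ is strongly ISS and satisfies Assumption~\ref{as:reg}, then it is strongly iISS. Specifically, there are $\alpha,\psi,\chi\in\Ki$ such that, with the quantifiers of Definition~\ref{def:stab},
\begin{equation}
  \label{eq:main}
  \alpha(|x(t)|)\le\max\Big\{\psi(|x_0|)\,e^{-\theta_\lambda(t_0,t]},\ \|u_{(t_0,t]}\|_{\chi,\chi,\gamma_\lambda}\Big\}.
\end{equation}
\end{teo}

Estimate \eqref{eq:main} implies \eqref{eq:iiss} because $(r,s)\mapsto\psi(r)e^{-s}$ is in $\KL$. This form of the transient term is the one known from the $\KL$ lemma of \citet{sontag98}, although we do not use that lemma. The theorem is proved in Section~\ref{sec:proof-main}.

Corollary~4.2 of \citet{hm19b} also carries over to Assumption~\ref{as:reg}. The passage from weak to strong ISS is due to \citet[Proposition~2.3]{mh19}; we include it for completeness.

\begin{cor}
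\label{cor:weak}
Let $\Sigma_\Lambda$ be weakly ISS and satisfy Assumption~\ref{as:reg}. Suppose that there is a continuous nondecreasing $\phi:\R_{\ge0}\to\R_{\ge0}$ with $\#(\gamma_\lambda\cap(s,t])\le\phi(t-s)$ for all $\lambda\in\Lambda$ and $t>s\ge0$. Then $\Sigma_\Lambda$ is both strongly and weakly iISS.
\end{cor}
\begin{proof}
Let $\zeta$ be the inverse of $s\mapsto s+\phi(s)$, extended by zero on $[0,\phi(0)]$. Then $t-t_0\ge\zeta(\theta_\lambda(t_0,t])$. Thus weak ISS with $\beta$ gives strong ISS with the $\KL$ function $\beta(r,\zeta(s))+re^{-s}$, and Theorem~\ref{thm:main} gives strong iISS. Weak iISS follows because $\theta_\lambda(t_0,t]\ge t-t_0$.\qed
\end{proof}

\subsection{A preliminary result}

Assume the hypotheses of Theorem~\ref{thm:main}, and let $\beta$ and $\rho$ be as in \eqref{eq:iss}. To each scale $k\in\Z$ we attach a radius, an input threshold and an overshoot bound,
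\begin{equation*}
  r_k:=2^k,\qquad b_k:=\rho^{-1}(r_k/8),\qquad R_k:=\beta(r_k,0)+r_k,
\end{equation*}
and an integer $T_k\ge2$ such that $\beta(r_k,T_k-1)\le r_k/4$. The next lemma says that, over a bounded horizon, input values above $b_k$ have little effect if they carry little energy. It is proved in Section~\ref{sec:proofs}.

\begin{lema}
\label{lem:scale}
Under the hypotheses of Theorem~\ref{thm:main}, for each $k\in\Z$ there is $q_k>0$ with the following property. Let $\lambda\in\Lambda$, let $x$ be a solution of $\Sigma_\lambda$ with input $u\in\U$, and let $s\le t$ lie in its domain. If
\begin{equation}
  \label{eq:hyp}
  |x(s)|\le r_k,\qquad \theta_\lambda(s,t]\le T_k,\qquad
  \int_{(s,t]}G(|u|)\,\mathbf 1_{|u|>b_k}\,d\theta_\lambda\le q_k,
\end{equation}
then $|x(t)|\le\beta(r_k,\theta_\lambda(s,t])+r_k/4$. In particular,
\begin{enumerate}[a)]
\item $|x(t)|\le R_k$;
\item $|x(t)|\le r_{k-1}$ if, in addition, $\theta_\lambda(s,t]\ge T_k-1$.
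\end{enumerate}
\end{lema}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

\emph{Choice of $\alpha$, $\psi$ and $\chi$.}
Choose numbers $a_k>0$, the energies to be tolerated at the different scales, such that
\begin{equation}
  \label{eq:a}
  a_{k-1}\le e^{-T_k}a_k\quad\text{for all }k\in\Z,\qquad
  \lim_{k\to-\infty}a_k/q_k=0.
\end{equation}
For instance, take $a_0=1$, $a_k=e^{T_k}a_{k-1}$ for $k>0$, and $a_k=\min\{e^{-T_{k+1}}a_{k+1},\,2^kq_k\}$ for $k<0$. The sequences $r_k$, $b_k$, $R_k$, $a_k$ and $c_k:=r_k+\sup_{i\le k}a_i/q_i$ are strictly increasing, tend to $0$ as $k\to-\infty$, and tend to $\infty$ as $k\to\infty$. Piecewise linear interpolation therefore gives $\alpha,\psi,w\in\Ki$ with
\begin{equation*}
  \alpha(R_k)=a_{k-1},\qquad \psi(r_{k-1})=a_k,\qquad w(b_k)=c_k\ge a_k/q_k
  \qquad\text{for all }k\in\Z.
\end{equation*}
Define $\chi\in\Ki$ by $\chi(s):=G(s)\,w(s)$.

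\medskip
\emph{Descent through the scales.}
Fix $\lambda\in\Lambda$, $x\in\T_{\Sigma_\lambda}(t_0,x_0,u)$ and $t\in[t_0,T_x)$. Write $\theta=\theta_\lambda$ and $E=\int_{(t_0,t]}\chi(|u|)\,d\theta<\infty$. Let $\ell$ and $j$ be any integers with $|x_0|\le r_\ell$ and $E\le a_j$. For every $k\ge j$,
\begin{equation*}
  \int_{(t_0,t]}G(|u|)\,\mathbf 1_{|u|>b_k}\,d\theta\le\frac{E}{w(b_k)}\le\frac{a_k}{w(b_k)}\le q_k.
\end{equation*}
So the last condition in \eqref{eq:hyp} holds at every scale $k\ge j$, on every subinterval of $(t_0,t]$.

Put $s_0:=t_0$ and, for $i\ge0$,
\begin{equation*}
  k_i:=\max\{\ell-i,\,j\},\qquad
  s_{i+1}:=\min\{\tau\ge s_i:\theta(s_i,\tau]\ge T_{k_i}-1\}.
\end{equation*}
The function $\tau\mapsto\theta(s_i,\tau]$ is increasing, unbounded and right-continuous, and its jumps have size one. Hence the minimum exists and
\begin{equation*}
  1\le T_{k_i}-1\le\theta(s_i,s_{i+1}]\le T_{k_i}.
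\end{equation*}
As $\theta(t_0,t]$ is finite, $t\in[s_N,s_{N+1})$ for some $N\ge0$. We have $|x(s_0)|\le r_{k_0}$ and $k_{i+1}\ge k_i-1$, so Lemma~\ref{lem:scale}b) gives, by induction, $|x(s_i)|\le r_{k_i}$ for all $i\le N$. With $k:=k_N$, Lemma~\ref{lem:scale}a) on $[s_N,t]$ then gives $|x(t)|\le R_k$, that is, $\alpha(|x(t)|)\le a_{k-1}$.

Either $k=j$, or $k_i=\ell-i$ for all $i\le N$. In the second case $\theta(t_0,t]\le T_k+T_{k+1}+\dots+T_\ell$, and \eqref{eq:a} gives $a_{k-1}\le a_\ell\,e^{-\theta(t_0,t]}$. In both cases,
\begin{equation}
  \label{eq:disc}
  \alpha(|x(t)|)\le\max\big\{a_\ell\,e^{-\theta(t_0,t]},\ a_{j-1}\big\}.
\end{equation}
If $x_0\ne0$, take the least admissible $\ell$, for which $a_\ell=\psi(r_{\ell-1})<\psi(|x_0|)$. If $E>0$, take the least admissible $j$, for which $a_{j-1}<E$. If $x_0=0$ or $E=0$, let the corresponding index tend to $-\infty$. Then \eqref{eq:disc} yields \eqref{eq:main}.\qed

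\section{Complementary proof}
\label{sec:proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:scale}.}
Fix $k$ and write $r,b,R,T$ for $r_k,b_k,R_k,T_k$. Let $L=L_M$ and $\omega=\omega_M$ with $M=R+b$, and set
\begin{equation*}
  F(c):=e^{LT}c+\omega(e^{LT}c),\qquad c\ge0.
\end{equation*}
Then $F\in\Ki$ and $F(c)\ge c$. Choose $p>0$ with $F^{T+1}(p)<r/8$, and define $q_k:=p/G(R)$.

Suppose that \eqref{eq:hyp} holds. Let $v:=u\,\mathbf 1_{|u|\le b}\in\U$ and take $y\in\T_{\Sigma_\lambda}(s,x(s),v)$. Since $|v|\le b$ everywhere, \eqref{eq:iss} gives
\begin{equation}
  \label{eq:y}
  |y(\tau)|\le\beta(r,\theta_\lambda(s,\tau])+r/8.
\end{equation}
Thus $y$ is bounded, and so it is defined on $[s,\infty)$. By \eqref{eq:y}, it suffices to show that $\Delta:=|x-y|$ stays below $r/8$ on $[s,t]$.

Suppose it does not. Since $\Delta(s)=0$ and $\Delta$ is right-continuous, there is a first $t^*\in(s,t]$ with $\Delta(t^*)\ge r/8$. By \eqref{eq:y}, both $|x|$ and $|y|$ are at most $R$ on $[s,t^*)$, and so are their left limits on $(s,t^*]$. Now $v=u$ where $|u|\le b$, and $v=0$ elsewhere. For $h\in\{f,g\}$ and $|\xi_1|,|\xi_2|\le R$, inequality \eqref{eq:bnd} therefore gives
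\begin{multline*}
  |h_\lambda(\sigma,\xi_1,u(\sigma))-h_\lambda(\sigma,\xi_2,v(\sigma))|\\
  \le G(R)\,G(|u(\sigma)|)\,\mathbf 1_{|u(\sigma)|>b}
  +|h_\lambda(\sigma,\xi_1,v(\sigma))-h_\lambda(\sigma,\xi_2,v(\sigma))|.
\end{multline*}
The first term on the right has $\theta_\lambda$-integral over $(s,t]$ at most $G(R)q_k=p$. The second is bounded by \eqref{eq:cont}, because $|v|\le b$. Subtracting the equations \eqref{eq:int} for $x$ and $y$, we obtain for all $\tau\in[s,t^*]$
\begin{equation*}
  \Delta(\tau)\le z(\tau):=p+L\int_s^\tau\Delta(\sigma)\,d\sigma
  +\sum_{\sigma\in\gamma_\lambda\cap(s,\tau]}\omega(\Delta(\sigma^-)).
\end{equation*}

Since $\theta_\lambda(s,t^*]\le T$, the interval $(s,t^*]$ has length at most $T$ and contains at most $T$ impulse times. Between impulse times $\dot z=L\Delta\le Lz$, so $z$ grows by a factor of at most $e^{LT}$. At an impulse time $\sigma$ we have $z(\sigma)\le z(\sigma^-)+\omega(z(\sigma^-))$. Hence a period of flow, together with the jump that ends it if there is one, takes $z$ from a value $c$ to at most $F(c)$. There are at most $T+1$ such periods and $z(s)=p$, so
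\begin{equation*}
  \Delta(t^*)\le z(t^*)\le F^{T+1}(p)<r/8.
\end{equation*}
This contradicts the choice of $t^*$.\qed

\section{Conclusions}
\label{sec:conclusions}

For families of time-varying impulsive systems that satisfy Assumption~\ref{as:reg}, strong iISS follows from strong ISS by one finite-horizon comparison and a descent through dyadic scales. This recovers the main theorem of \citet{hm19b} in full, without its requirement of uniform continuity in the input. Their characterization of strong iISS through UBEBS, which also concerns systems that are not ISS, is neither used nor reproved here. The argument depends on the strong form of ISS to bound the number of jumps needed to halve the radius. It therefore applies to weakly ISS families only under an additional condition, such as the bound on the number of impulses in Corollary~\ref{cor:weak}.

\begin{thebibliography}{99}

\bibitem[Bachmann and Mironchenko(2026)]{bm26}
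Bachmann, P., Mironchenko, A., 2026. Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems. arXiv:2611.12601.

\bibitem[Cai and Teel(2009)]{caiteel09}
Cai, C., Teel, A.R., 2009. Characterizations of input-to-state stability for hybrid systems. Systems \& Control Letters 58, 47--53.

\bibitem[Haimovich et~al.(2025)]{hlrm25}
Haimovich, H., Liu, S., Russo, A., Mancilla-Aguilar, J.L., 2025. Input-power-to-state stability of time-varying systems. Automatica.

\bibitem[Haimovich and Mancilla-Aguilar(2019a)]{hm19a}
Haimovich, H., Mancilla-Aguilar, J.L., 2019a. ISS implies iISS even for switched and time-varying systems (if you are careful enough). Automatica 104, 154--164.

\bibitem[Haimovich and Mancilla-Aguilar(2019b)]{hm19b}
Haimovich, H., Mancilla-Aguilar, J.L., 2019b. Strong ISS implies strong iISS for time-varying impulsive systems. arXiv:1909.00858. Statement numbers refer to this version.

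\bibitem[Haimovich and Mancilla-Aguilar(2020)]{hm20}
Haimovich, H., Mancilla-Aguilar, J.L., 2020. Nonrobustness of asymptotic stability of impulsive systems with inputs. Automatica 122, 109238.

\bibitem[Haimovich et~al.(2019)]{hmc19}
Haimovich, H., Mancilla-Aguilar, J.L., Cardone, P., 2019. A characterization of strong iISS for time-varying impulsive systems. arXiv:1907.11673.

\bibitem[Hale(1980)]{hale80}
Hale, J.K., 1980. Ordinary Differential Equations, 2nd ed. Krieger.

\bibitem[Hespanha et~al.(2008)]{hlt08}
Hespanha, J.P., Liberzon, D., Teel, A.R., 2008. Lyapunov conditions for input-to-state stability of impulsive systems. Automatica 44, 2735--2744.

\bibitem[Jiang et~al.(1994)]{jtp94}
Jiang, Z.-P., Teel, A.R., Praly, L., 1994. Small-gain theorem for ISS systems and applications. Mathematics of Control, Signals, and Systems 7, 95--120.

\bibitem[Mancilla-Aguilar and Haimovich(2019)]{mh19}
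Mancilla-Aguilar, J.L., Haimovich, H., 2019. Uniform input-to-state stability for switched and time-varying impulsive systems. arXiv:1904.03440.

\bibitem[Mancilla-Aguilar et~al.(2022)]{mrh22}
Mancilla-Aguilar, J.L., Rojas-Ruiz, J.E., Haimovich, H., 2022. Characterization of integral input-to-state stability for nonlinear time-varying systems of infinite dimension. arXiv:2205.15993.

\bibitem[Noroozi et~al.(2017)]{nkg17}
Noroozi, N., Khayatian, A., Geiselhart, R., 2017. A characterization of integral input-to-state stability for hybrid systems. Mathematics of Control, Signals, and Systems 29, article 13.

\bibitem[Sontag(1989)]{sontag89}
Sontag, E.D., 1989. Smooth stabilization implies coprime factorization. IEEE Transactions on Automatic Control 34, 435--443.

\bibitem[Sontag(1998)]{sontag98}
Sontag, E.D., 1998. Comments on integral variants of ISS. Systems \& Control Letters 34, 93--100.

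\end{thebibliography}

\end{document}
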